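\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\ii}{\mathbf{i}}

\title{Stability Forces Monotonicity for Dissipative Pointwise Difference Schemes
with Time-Dependent Anisotropic Diffusion, with Applications to
Crank--Nicolson Option Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of the Crank--Nicolson (C-N) method and of its all-at-once solvers
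starts from a stable spatial discretization. For diffusion equations in
non-divergence form, such as multi-factor option pricing PDEs, monotone
difference schemes are stable for all coefficients. In this paper, we prove the
converse. Consider a consistent scheme on a uniform grid in dimension $d\ge2$
whose stencil at a node is a mesh-independent, positively homogeneous function
of the diffusion matrix at that node, and which is dissipative for at least one
constant matrix. Let the diffusion matrix range over any cone of positive
definite matrices that is not a single ray. Then the scheme is free of
exponentially growing solutions for all space- and time-dependent coefficients
if and only if all its stencils are monotone. Hence, within this class, the
second-order barrier and the Motzkin--Wasow wide-stencil barrier hold for every
stable scheme. In two dimensions, for each non-monotone scheme of the class and
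each $0<\theta<1$, we construct a degenerate $C^{1,\theta}$ coefficient and
smooth initial data for which the C-N solution with $\tau=\mathcal O(h)$ grows at
least like $\exp(ch^{\theta-1})$ under dyadic refinement. This covers the central
nine-point scheme with any correlation $0<|\rho|<1$. We also show that the
equivalence fails for a single ray and for time-independent coefficients.
\end{abstract}

\section{Introduction}

The price of a European option on several risk factors solves a parabolic
partial differential equation (PDE) whose principal part is in non-divergence
form. We study finite difference approximations of this principal part,
\begin{equation}\label{pde}
\begin{cases}
\partial_tu=a(y,t):D^2u:=\displaystyle\sum_{i,j=1}^da_{ij}(y,t)\,
\partial_{y_i}\partial_{y_j}u, & (y,t)\in\Omega\times(0,T],\\
u(\cdot,0)=u_0, & \text{in }\Omega\subset\R^d,
\end{cases}
\end{equation}
where $d\ge2$ and $2a$ is the covariance matrix of the factors.

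In practice, the derivatives in \eqref{pde} are replaced by central differences
\cite{HF}, and the resulting system is integrated by an implicit method such as
the Crank--Nicolson (C-N) scheme. The time steps can also be collected in an
all-at-once (AaO) system and solved in parallel with a block circulant
preconditioner \cite{MPW,LN}. Zhao, Li, Gu and Oosterlee \cite{ZLGO} analyzed
this approach for the C-N scheme. They confined the preconditioned spectrum to an
annulus, assuming that the spatial matrix is negative semi-definite and
diagonalizable. They applied the method to the Heston and SABR models, and named
time-dependent coefficients as a subject for further analysis. Their assumption
serves to make the spatial discretization stable. This leads to a question that
comes before the choice of a solver: which difference schemes for \eqref{pde} are
stable when the coefficients vary freely in space and time?

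One sufficient condition is classical. A scheme is \emph{monotone} if its
off-center weights are nonnegative. Monotone schemes obey a maximum principle for
all coefficients, and they underlie the theories of Barles and Souganidis
\cite{BS} and of Kuo and Trudinger \cite{KT}. However, they are at most
second-order accurate, in analogy with Godunov's theorem \cite{Go}. Moreover,
Motzkin and Wasow \cite{MW} showed that they need arbitrarily wide stencils as the
anisotropy grows; see \cite{Ko,BZ,Re} for quantitative versions.

Much work has therefore gone into non-monotone schemes. Stability results are
known for sufficiently regular, uniformly parabolic coefficients \cite{Jo,Wi}, for
operators in divergence form \cite{WWW}, under a Cordes condition \cite{SS}, and for
the diffusion part of the Heston operator on uniform grids \cite{HV}. Non-monotone
methods for fully nonlinear equations are studied in \cite{FL,BC}. In the opposite
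direction, it is elementary that preservation of positivity, or contractivity in
the maximum norm, requires monotonicity. Stability asks for much less, since a
stable scheme may overshoot and may be bounded in any other norm. The closest
necessity result that we know of is the theorem of Chazan and Miranker \cite{CM} on
chaotic relaxation. It concerns iterations that may use outdated values, which
\eqref{pde} does not allow.

We prove that stability nevertheless forces monotonicity. The result concerns
\emph{pointwise} schemes on uniform grids, in which the stencil at a node is a
mesh-independent, positively homogeneous function of the value of $a$ at that node.
This function may be nonlinear or discontinuous, and the stencils may have any
order and any finite width. We assume that one stencil is dissipative, and that
$a$ ranges over a cone containing two non-proportional positive definite matrices,
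however close. Under these assumptions, Theorem~\ref{main} states:
\begin{center}
\emph{the scheme is stable for all space- and time-dependent coefficients\\
if and only if it is monotone.}
\end{center}
Here stability only means the absence of exponentially growing solutions on
periodic grids. Thus a single negative off-center weight, however small, gives
growth like $e^{ct/h^2}$ on a mesh of size $h$, for coefficients that vary on the
scale of the mesh and whose ellipticity bounds do not depend on $h$. It follows
that both barriers above hold for all stable schemes of the class. For $d=2$, we
also construct fixed equations for which the C-N AaO matrix has an exponentially
large inverse, or for which the C-N solution diverges from smooth data.

The proof turns a small overshoot into a cycle that can be repeated. On a planar
patch of size $n$, a negative weight raises a flat maximum by a relative amount of
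order $1/\log n$. With two different diffusion matrices, the raised value can be
spread into a new flat maximum at a loss that is only a negative power of $n$. For
large $n$, the gain exceeds the loss.

The paper proceeds as follows. Section~\ref{s2} defines the schemes and the C-N AaO
system. Section~\ref{s3} constructs the operations that make up the cycle.
Section~\ref{s4} proves the main theorem and examines its hypotheses.
Section~\ref{s5} treats the C-N method and option pricing PDEs, and
Section~\ref{s6} concludes.

\section{Pointwise schemes and their C-N AaO systems}\label{s2}

\subsection{The spatial scheme}

A \emph{stencil} is an operator
\[
(L\phi)(x)=\sum_{v\in\Z^d}c_v\,\phi(x+v),\qquad x\in\Z^d,
\]
with finitely many nonzero real weights. Its \emph{offsets} are the $v$ with
$c_v\ne0$. It is \emph{consistent} with a symmetric matrix $a$ if
\begin{equation}\label{cons}
\sum_vc_v=0,\qquad\sum_vc_vv=0,\qquad\sum_vc_vvv^\top=2a.
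\end{equation}
It is \emph{monotone} if $c_v\ge0$ for all $v\ne0$, and \emph{dissipative} if
\[
\sum_vc_v\cos(v\cdot\xi)<0\qquad\text{for all }\xi\in\R^d\setminus2\pi\Z^d.
\]
The last condition says that every nonconstant Fourier mode is damped.

Let $K$ be a set of symmetric positive definite matrices that is closed under
multiplication by positive numbers. We call $K$ a cone; it need not be convex. A
\emph{pointwise scheme} on $K$ assigns to each $a\in K$ a stencil $L[a]$ consistent
with $a$, such that $L[ra]=rL[a]$ for $r>0$. This homogeneity says that the scheme
does not depend on the unit of time. We put $L[0]=0$. On the grid $h\Z^d$, the
right-hand side of \eqref{pde} at the node $hx$ is approximated with the weights of
$h^{-2}L[a(hx,t)]$.

\begin{assumption}\label{ass}
The cone $K$ contains two non-proportional matrices, and $L[a]$ is dissipative for
at least one $a\in K$.
\end{assumption}

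A field $a:(\Z/N\Z)^d\to K$ defines a matrix $A_a$ on $N$-periodic grid functions by
$(A_a\phi)(x)=(L[a(x)]\phi)(x)$. We call the scheme \emph{stable} if every product
\begin{equation}\label{prod}
e^{t_MA_{a^M}}\cdots e^{t_1A_{a^1}},\qquad t_1,\dots,t_M\ge0,
\end{equation}
has spectral radius at most $1$, for all $N$, $M$ and all fields $a^1,\dots,a^M$.

This definition involves no norm and no uniform constant. If it fails, we can repeat
the fields periodically in time and rescale space by $h$ and time by $h^2$. The
resulting coefficients take finitely many positive definite values, independent of
$h$, and the semi-discrete equation has solutions that grow like $e^{ct/h^2}$.

\subsection{The C-N AaO system}

Let $\Omega$ be bounded, and set all grid values outside $\Omega$ to zero. Let
$\tau=T/N_t$, and let $A_j$ be the spatial matrix at time $(j-\frac12)\tau$. The C-N
scheme is
\begin{equation}\label{cn}
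\Big(I-\frac\tau2A_j\Big)u^j=\Big(I+\frac\tau2A_j\Big)u^{j-1},\qquad j=1,\dots,N_t.
\end{equation}
Its AaO matrix $\mathcal M$ is block lower bidiagonal, with diagonal blocks
$I-\frac\tau2A_j$ and subdiagonal blocks $-(I+\frac\tau2A_j)$. If the diagonal blocks
are invertible and $J_j=(I-\frac\tau2A_j)^{-1}(I+\frac\tau2A_j)$, then
\begin{equation}\label{blocks}
(\mathcal M^{-1})_{lj}=J_l\cdots J_{j+1}\Big(I-\frac\tau2A_j\Big)^{-1},\qquad l\ge j.
\end{equation}
We record the well-known sufficiency of monotonicity.

\begin{lemma}\label{mono}
If every $L[a]$ is monotone, then the scheme is stable. If in addition all diagonal
entries of the matrices $\tau A_j$ are at least $-2$, then
$\|\mathcal M^{-1}\|_\infty\le N_t$.
\end{lemma}
\begin{proof}
Each $A_a$ has nonnegative off-diagonal entries and zero row sums, so \eqref{prod} is
a stochastic matrix. Likewise, $(I-\frac\tau2A_j)^{-1}$ and $I+\frac\tau2A_j$ are
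nonnegative with row sums at most $1$. Now use \eqref{blocks}.
\end{proof}

\section{Three operations on grid functions}\label{s3}

In this section $d=2$. We fix stencils $L_1,L_2,L_3$, not necessarily distinct, which
are consistent with positive definite matrices $a_1,a_2,a_3$ and satisfy
\begin{equation}\label{three}
L_1\text{ is dissipative},\qquad a_2\text{ is not a multiple of }a_1,\qquad
L_3\text{ is not monotone}.
\end{equation}
Let $B_r=\{x\in\Z^2:|x|_\infty\le r\}$, and let $W$ be an integer such that all offsets
lie in $B_W$. We write $\one_x$ for the indicator of the node $x$, $(\cdot,\cdot)$ for
the $\ell^2$ pairing, and $\jb x=(1+|x|^2)^{1/2}$. We fix a smooth
$\chi:\R^2\to[0,1]$ which equals $1$ on $[-1,1]^2$ and vanishes outside $[-2,2]^2$,
and put $\chi_r=\chi(\cdot/r)$.

Let $n$ be a large integer, and let $X$ be the space of real functions on $\Z^2$ that
vanish outside $B_n$. Positive constants $c,C$ and the constants in
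$\mathcal O(\cdot)$ never depend on $n$.

The \emph{relaxation} at $x\in B_n$ with a stencil $L$ for a time $t\ge0$ is the
solution operator of $\dot\phi=(L\phi)(x)\one_x$ on $X$. Explicitly, it is
\begin{equation}\label{relax}
\phi\longmapsto\phi+s\,(L\phi)(x)\,\one_x,\qquad s=\int_0^te^{c_0r}\,dr.
\end{equation}
Let $\mathcal S$ be the closure of the set of finite products of relaxations with
$L_1,L_2,L_3$. It is a closed semigroup of linear maps on $X$. By the Lie product
formula, $\mathcal S$ contains the solution operators of
\begin{equation}\label{flow}
\dot\phi(x)=\sum_{j=1}^3p_j(x,t)\,(L_j\phi)(x),\qquad x\in B_n,
\end{equation}
for all time-independent rates $p_j\ge0$. By approximation with step functions, the
same holds for rates $p_j\ge0$ that are continuous in time.

\subsection{Harmonic extension}

Let $\|\nabla\psi\|^2$ be the sum of the squared differences of $\psi$ over all
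nearest-neighbor edges. For $\psi\in X$, we have
\begin{gather}
-(L_1\psi,\psi)\ge c\|\nabla\psi\|^2,\qquad
\|\psi\|_1\le Cn^2\|\nabla\psi\|,\label{coer}\\
|\psi(x)-\psi(y)|^2\le C\log(2+|x-y|)\,\|\nabla\psi\|^2,\qquad
\|\psi\|_\infty^2\le C\log n\,\|\nabla\psi\|^2.\label{res}
\end{gather}
The first inequality follows from Parseval's identity, dissipativity and
\eqref{cons}. The second combines the Cauchy--Schwarz and Poincar\'e inequalities.
The third is the logarithmic bound for effective resistances in $\Z^2$
\cite[Chapter~2]{LyP}, and the fourth follows by taking $y$ just outside $B_n$.

Let $F\subset B_n$. By \eqref{coer}, the restriction of $L_1$ to $B_n\setminus F$ has a
negative definite symmetric part. Hence each $\phi\in X$ determines a unique
$H_F\phi\in X$ with
\[
H_F\phi=\phi\quad\text{on }F,\qquad L_1H_F\phi=0\quad\text{on }B_n\setminus F.
\]
Moreover, $H_F$ is the limit as $t\to\infty$ of the flow \eqref{flow} in which $p_1$
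is the indicator of $B_n\setminus F$ and $p_2=p_3=0$. Thus $H_F\in\mathcal S$. For a
single node, we write
\begin{equation}\label{rank1}
H_{\{x\}}\phi=\phi(x)\,\eta_x,\qquad \eta_x:=H_{\{x\}}\one_x.
\end{equation}
No maximum principle is available for $L_1$, so we estimate $\eta_x$ by an energy
argument.

\begin{lemma}\label{green}
For all large $n$ and all $x\in B_{\sqrt n}$, we have $\eta_x(0)\ge1/3$.
\end{lemma}
\begin{proof}
Put $\Gamma(y)=\log n-\frac12\log(1+y^\top a_1^{-1}y)$ and $g=\chi_{n/4}\Gamma$. We have
$a_1:D^2\Gamma=-2(1+y^\top a_1^{-1}y)^{-2}$ and $D^3\Gamma=\mathcal O(\jb y^{-3})$. By
\eqref{cons}, the function $L_1\Gamma$ is therefore $\mathcal O(\jb y^{-3})$, and it
does not depend on $n$. Let $c_*=-\sum_y(L_1\Gamma)(y)$. On $B_{n/8}$ we have
$L_1g=L_1\Gamma$, and elsewhere both sides are $\mathcal O(n^{-2})$.

Let $g_x=g(\cdot-x)\in X$. For $\psi\in X$, \eqref{coer} and \eqref{res} give
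\begin{equation}\label{weak}
\begin{split}
(L_1g_x,\psi)+c_*\psi(x)
&=\sum_y(L_1\Gamma)(y)\,[\psi(x+y)-\psi(x)]+\mathcal O(n^{-2}\|\psi\|_1)\\
&=\mathcal O(\|\nabla\psi\|).
\end{split}
\end{equation}
Taking $x=0$ and $\psi=g$ yields $c\|\nabla g\|^2\le c_*\log n+C\|\nabla g\|$. Since
$\|\nabla g\|^2\ge c\log n$ by \eqref{res}, it follows that $c_*>0$.

Let $G_x\in X$ solve $L_1G_x=-c_*\one_x$ on $B_n$, and take $\psi=g_x-G_x$ in
\eqref{weak}. The left-hand side is then $(L_1\psi,\psi)$. Hence $\|\nabla\psi\|\le C$
and $\|\psi\|_\infty\le C\sqrt{\log n}$. Consequently,
\[
G_x(x)=\log n+\mathcal O(\sqrt{\log n}),\qquad
G_x(0)\ge\tfrac12\log n-C\sqrt{\log n}.
\]
Since $\eta_x=G_x/G_x(x)$, the claim follows.
\end{proof}

\subsection{Transport with a small loss}

The next lemma is the only place where the second matrix is used. It copies one local
average of a grid function onto another. We first prescribe how much mass each node
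emits under the adjoint flow, and then recover the rates. This viewpoint is borrowed
from the odometer function of the divisible sandpile \cite{LeP}. The power-law profile
in the proof is in the spirit of the singular solutions of Gilbarg and Serrin
\cite{GS}.

\begin{lemma}\label{transport}
Let $P\subset\Z^2$ be a fixed finite set. There are $\gamma\in(0,1)$ and $C$ with the
following property. For all large $n$ and all probability vectors $m,m'$ supported in
$P$, there is $\Phi\in\mathcal S$ such that
\[
\big|(m,\Phi\phi)-(m',\phi)\big|\le Cn^{-\gamma/2}
\max_{B_{\sqrt n}}\big(|\phi|+|\Phi\phi|\big)\qquad\text{for all }\phi\in X.
\]
\end{lemma}
\begin{proof}
Write $(L^\top\omega)(x)=\sum_vc_v\omega(x-v)$ for the transpose of a stencil. Put
$f=m'-m$ and $r=\sqrt n/7$.

\emph{Step 1: a signed solution of $L_1^\top\omega=f$.}
Let $\hat f(\xi)=\sum_xf(x)e^{-\ii x\cdot\xi}$, and define $\hat c$ in the same way from
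the weights of $L_1$. Put
\[
\omega(x)=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\frac{\hat f(\xi)}{\hat c(\xi)}\,
e^{\ii x\cdot\xi}\,d\xi .
\]
Here $\hat f(0)=0$, while $\hat c$ vanishes to second order at $0$ and
$|\hat c(\xi)|\ge c|\xi|^2$. The derivatives of order $k$ of $\hat f/\hat c$ are thus
$\mathcal O(|\xi|^{-1-k})$, uniformly in $m,m'$. We split the integral smoothly at
$|\xi|=\jb x^{-1}$ and integrate by parts three times in the outer part. This gives
\[
L_1^\top\omega=f,\qquad|\omega(x)|\le C_1\jb x^{-1},\qquad
|\omega(x-v)-\omega(x)|\le C\jb x^{-2}\quad(v\in B_W).
\]
For large $n$ we have $\chi_rf=f$, and hence
\[
L_1^\top(\chi_r\omega)(x)-f(x)=\omega(x)L_1^\top\chi_r(x)
+\sum_vc_v[\chi_r(x-v)-\chi_r(x)][\omega(x-v)-\omega(x)].
\]
The right-hand side is $\mathcal O(r^{-3})$ and is supported on $\mathcal O(r^2)$ nodes.
Therefore
\begin{equation}\label{cut}
\|L_1^\top(\chi_r\omega)-f\|_1\le Cr^{-1}.
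\end{equation}

\emph{Step 2: a nonnegative approximate solution.}
Since $a_1$ and $a_2$ are linearly independent, there is a quadratic form $q$ with
$a_1:D^2q=-2$ and $a_2:D^2q=2$. Put $\Psi(y)=q(y)\jb y^{-\gamma}$. Uniformly for
$x\in\R^2$, $|y-x|_\infty\le W$ and $0<\gamma<1$, we have
\[
D^2\Psi(y)=\jb x^{-\gamma}\big(D^2q+\mathcal O(\gamma)\big).
\]
By Taylor's formula and \eqref{cons}, it follows that
$L_j^\top\Psi(x)=\jb x^{-\gamma}(a_j:D^2q+\mathcal O(\gamma))$. We fix $\gamma$ so small
that
\begin{equation}\label{signs}
L_2^\top\Psi(x)\ge\jb x^{-\gamma},\qquad-L_1^\top\Psi(x)\ge\jb x^{-\gamma}
\qquad\text{for all }x\in\Z^2.
\end{equation}
Now define
\begin{align*}
w_1&=\chi_r\omega+C_1L_2^\top(\chi_r\Psi)+C_2r^{-\gamma}\chi_{3r},\\
w_2&=-C_1L_1^\top(\chi_r\Psi)+C_2r^{-\gamma}\chi_{3r}.
\end{align*}
On $B_{r-W}$, both functions are nonnegative by \eqref{signs}. Outside $B_{r-W}$, the
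terms not involving $C_2$ are $\mathcal O(r^{-\gamma})$, and they vanish outside
$B_{3r}$. So $w_1,w_2\ge0$ everywhere if the constant $C_2$ is large enough.

Stencils commute, so the terms with $\Psi$ cancel in $L_1^\top w_1+L_2^\top w_2$. Also
$\|L_j^\top\chi_{3r}\|_1\le C$, because $d=2$. Together with \eqref{cut}, this gives
\begin{equation}\label{odo}
L_1^\top w_1+L_2^\top w_2=m'-m+\zeta,\qquad\|\zeta\|_1\le Cr^{-\gamma}.
\end{equation}
The functions $w_1,w_2,\zeta$ are supported in $B_{7r}=B_{\sqrt n}$.

\emph{Step 3: the rates.}
Let $\beta=|\zeta|+n^{-2}$ on $B_{\sqrt n}$ and $\beta=0$ elsewhere, so that
$\|\beta\|_1\le Cr^{-\gamma}$. For $0\le t\le1$, put
\[
m_t=(1-t)(m'+\zeta)+tm+\beta.
\]
This function is positive on $B_{\sqrt n}$. In \eqref{flow}, take $p_j=w_j/m_t$ on
$B_{\sqrt n}$ for $j=1,2$, and let all other rates vanish. By \eqref{odo}, every solution
satisfies
\[
\frac{d}{dt}(m_t,\phi)=-(m'-m+\zeta,\phi)+(w_1,L_1\phi)+(w_2,L_2\phi)=0.
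\]
The solution operator $\Phi\in\mathcal S$ at $t=1$ thus obeys
$(m+\beta,\Phi\phi)=(m'+\zeta+\beta,\phi)$. The bounds on $\zeta$ and $\beta$ finish the
proof.
\end{proof}

\subsection{Reaching the negative weight}

Choose $e\ne0$ at which $L_3$ has a negative weight. Fix a small $\varepsilon>0$ such that
the weights $\tilde c_v$ of $\tilde L=L_3+\varepsilon L_1$ satisfy $\tilde c_e<0$, and such
that every offset of $L_1$ is an offset of $\tilde L$. By \eqref{flow}, relaxations with
$\tilde L$ belong to $\mathcal S$. Let
\[
\Sigma=\{v:\tilde c_v\ne0\}\cup\{0\},\qquad F_0=\Sigma\setminus\{e\}.
\]
A \emph{path} is a sequence $x_0,\dots,x_k$ in $\Z^2\setminus F_0$ with
$x_{i-1}-x_i\in\Sigma\setminus\{0\}$ for all $i$. Along a path, a change of value can be
passed on without touching $F_0$.

\begin{lemma}\label{path}
There is an integer $R\ge W$ such that every $x\notin B_R$ is the start of a path ending
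at $e$.
\end{lemma}
\begin{proof}
We first show that every element of $\Z^2$ is a sum of offsets of $L_1$. These offsets
generate $\Z^2$ as a group. Otherwise some $\xi\notin2\pi\Z^2$ would satisfy
$v\cdot\xi\in2\pi\Z$ for all of them, contrary to dissipativity.

Suppose that they all lie in a half-plane $\{v\cdot\nu\ge0\}$. We may take
$\nu\in\Z^2\setminus\{0\}$. The polynomial $p(z)=\sum_vc_vz^{v\cdot\nu}$, formed with the
weights of $L_1$, has nonpositive real part on the unit circle, and hence on the unit disc.
But \eqref{cons} gives $p(e^{-s})=s^2\nu^\top a_1\nu+\mathcal O(s^3)>0$ for small $s>0$, a
contradiction. So the convex cone generated by the offsets is $\R^2$. For each offset $v$,
some $-kv$ with an integer $k\ge1$ is then a sum of offsets, and so is $-v=-kv+(k-1)v$. This
proves the first assertion.

Consequently, a nearest-neighbor step can be replaced by a sequence of admissible steps that
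stays within a fixed distance of its start. For large $R$, any two nodes outside $B_R$ are
therefore joined by a path. Finally, let $v\in\Sigma$ maximize $v\cdot e$, so that
$v\cdot e\ge|e|^2>0$. For $j\ge1$ we have $(e+jv)\cdot e>v\cdot e$, and hence
$e+jv\notin\Sigma$. We join $x$ to $e+jv$ for a large $j$, and continue through
$e+(j-1)v,\dots,e+v,e$.
\end{proof}

\section{Necessity of monotonicity}\label{s4}

\subsection{The main theorem}

We now combine the three operations.

\begin{theorem}\label{plane}
Let $d=2$, and let $L_1,L_2,L_3$ be stencils that are consistent with positive definite
matrices and satisfy \eqref{three}. For all large $n$, some finite product of relaxations with
these stencils has spectral radius greater than $1$ on $X$.
\end{theorem}
\begin{proof}
Let $P=B_{R+W}$, with $R$ from Lemma~\ref{path}. For each node of $P\setminus B_R$, fix a
shortest path to $e$. Take $n$ so large that these finitely many paths lie in $B_n$. Let
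$\delta=n^{-\gamma/2}$, with $\gamma$ from Lemma~\ref{transport}, and note that
$\delta\log n\to0$.

Suppose that the conclusion fails for this $n$. By continuity, every element of $\mathcal S$
has spectral radius at most $1$. Consider the set of reachable states
\[
\mathcal R=\{\Phi\eta_0:\Phi\in\mathcal S\},
\]
which contains $\eta_0$ and is invariant under $\mathcal S$.

\emph{Step 1: bounds on reachable states.}
If $\phi=\Phi\eta_0$, then \eqref{rank1} shows that $\phi(0)$ is an eigenvalue of
$H_{\{0\}}\Phi$. Hence
\begin{equation}\label{b0}
|\phi(0)|\le1\qquad\text{for all }\phi\in\mathcal R.
\end{equation}
Applying this to $H_{\{x\}}\phi=\phi(x)\eta_x$ and using Lemma~\ref{green}, we get
$|\phi|\le3$ on $B_{\sqrt n}$. The error in Lemma~\ref{transport} is therefore at most
$C\delta$ for all $\phi\in\mathcal R$. That lemma with $m=\one_0$ and $m'=\one_x$, combined
with \eqref{b0}, gives
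\begin{equation}\label{b1}
\phi(x)\le1+C\delta\qquad\text{for all }\phi\in\mathcal R,\ x\in P.
\end{equation}

\emph{Step 2: a flat maximum.}
Apply Lemma~\ref{transport} to $\eta_0$, with $m$ uniform on $P$ and $m'=\one_0$. We obtain a
reachable state whose mean over $P$ is at least $1-C\delta$. By \eqref{b1}, each of its values
on $P$ is $1+\mathcal O(\delta)$. Applying $H_P$ gives $\phi\in\mathcal R$ with
\[
\phi=1+\mathcal O(\delta)\quad\text{on }P,\qquad L_1\phi=0\quad\text{on }B_n\setminus P.
\]
From \eqref{coer} and \eqref{res},
\[
-\sum_{x\in P}\phi(x)(L_1\phi)(x)\ge c\|\nabla\phi\|^2\ge\frac{c}{\log n}.
\]
So some $x_0\in P$ satisfies $|(L_1\phi)(x_0)|\ge c/\log n$. On $B_R$ we have
$L_1\phi=\mathcal O(\delta)$. Thus $x_0\in P\setminus B_R$ if $n$ is large.

\emph{Step 3: a dip at $e$.}
Let $x_0,\dots,x_k=e$ be the fixed shortest path. All relaxations below last one unit of time.
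Let $\phi'$ arise from $\phi$ by relaxing at $x_0$ with $L_1$. Then $\phi'-\phi$ is supported
at $x_0$ and has size at least $c/\log n$. Now relax both $\phi$ and $\phi'$ with $\tilde L$ at
$x_1,\dots,x_k$, in this order.

Since the path is shortest, $x_l-x_i\notin\Sigma$ for $l<i-1$. By \eqref{relax}, the difference
created at $x_i$ is therefore $\tilde s\,\tilde c_{x_{i-1}-x_i}$ times the difference at
$x_{i-1}$, where $\tilde s>0$ is a constant. These factors are nonzero and independent of $n$.
The two final states thus differ at $e$ by at least $c/\log n$. One of them, say
$\psi\in\mathcal R$, satisfies $|\psi(e)-1|\ge c/\log n$. For large $n$, \eqref{b1} determines
the sign. As the path avoids $F_0\subset P$, we have
\[
\psi(e)\le1-\frac c{\log n},\qquad\psi=1+\mathcal O(\delta)\quad\text{on }F_0.
\]

\emph{Step 4: the overshoot.}
Since the weights sum to zero and $\tilde c_e<0$,
\[
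(\tilde L\psi)(0)=\sum_{v\in\Sigma}\tilde c_v\,(\psi(v)-1)\ge\frac c{\log n}-C\delta.
\]
Relaxing at $0$ with $\tilde L$ produces a reachable state whose value at $0$ is at least
$1+c/\log n-C\delta$. For large $n$ this exceeds $1$, which contradicts \eqref{b0}.
\end{proof}

\begin{theorem}\label{main}
Let $d\ge2$. A pointwise scheme satisfying Assumption~\ref{ass} is stable if and only if $L[a]$
is monotone for every $a\in K$. If it is not monotone, then a product \eqref{prod} with spectral
radius greater than $1$ can be chosen in which each field is a positive scalar function times one
of three fixed matrices.
\end{theorem}
\begin{proof}
Sufficiency is Lemma~\ref{mono}. If the scheme is not monotone, then Assumption~\ref{ass} provides
$a_1,a_2,a_3\in K$ such that the stencils $L_j=L[a_j]$ satisfy \eqref{three}.

We reduce to the plane. Consider real $2\times d$ matrices $\Pi$ with the following properties:
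$\Pi$ has rank two; $\Pi$ is injective on the set consisting of $0$ and the offsets of $L_3$; and
$\Pi a_1\Pi^\top$ and $\Pi a_2\Pi^\top$ are linearly independent. Each property fails only on a
proper algebraic subset. For the last one, this is because $\xi^\top a_1\xi/\xi^\top a_2\xi$ is not
constant. Hence some integer matrix has all three properties. After multiplying it on the left by
an invertible matrix, we may assume that $\Pi\Z^d=\Z^2$.

For a stencil $L$, let $L^\Pi$ be the planar stencil with weights $\sum_{\Pi v=w}c_v$, $w\in\Z^2$.
Then
\begin{equation}\label{lift}
L(\phi\circ\Pi)=(L^\Pi\phi)\circ\Pi .
\end{equation}
The stencil $L_j^\Pi$ is consistent with $\Pi a_j\Pi^\top$, and $L_3^\Pi$ is not monotone. Also
$L_1^\Pi$ is dissipative, since $\Pi^\top\xi\in2\pi\Z^d$ implies $\xi\in2\pi\Z^2$. So
Theorem~\ref{plane} gives a product of relaxations, at nodes $x_i$ with stencils $L^\Pi_{j_i}$ for
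times $t_i$, that has an eigenvalue of modulus greater than $1$.

Take $N>2(n+W)$ and extend an eigenvector $\phi$ to an $N$-periodic function on $\Z^2$. On $\Z^d$,
define $a^i(x)=a_{j_i}$ if $\Pi x\equiv x_i\pmod N$, and $a^i(x)=0$ otherwise. By \eqref{lift},
$\phi\circ\Pi$ is an eigenvector of \eqref{prod} with the same eigenvalue. Finally, replace $a^i$ by
$a^i+\varepsilon a_{j_i}$. These fields take values in $K$, and for small $\varepsilon>0$ the spectral
radius still exceeds $1$.
\end{proof}

Every restriction on monotone stencils now passes to stable schemes. We state two classical ones.

\begin{corollary}\label{barrier}
Let $d\ge2$, and let a pointwise scheme be stable and satisfy Assumption~\ref{ass}. For every
$a\in K$, the stencil $L[a]$ has order of accuracy at most two, and it has an offset $v$ with
\[
|v|_\infty\ge\max_{i\ne j}\frac{|a_{ij}|}{a_{jj}}.
\]
In particular, if $K$ consists of all positive definite matrices, then the widths of the stencils are
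unbounded.
\end{corollary}
\begin{proof}
By Theorem~\ref{main}, $L[a]$ is monotone, and the usual arguments apply; cf.\ \cite{MW,Re}. Order
three would require $\sum_vc_v|v|^4=0$, which is impossible. If all offsets satisfy
$|v|_\infty\le W$, then $2|a_{ij}|\le\sum_vc_v|v_iv_j|\le W\sum_vc_vv_j^2=2Wa_{jj}$.
\end{proof}

\subsection{The role of the hypotheses}

\begin{remark}[Two matrices are needed]
Let $K=\{ra:r>0\}$, and let $L=L[a]$ be symmetric and dissipative. An example is the fourth-order
central Laplacian, which is not monotone. Periodic solutions of $\dot\phi=r(x,t)L\phi$ satisfy
\[
\frac d{dt}\,(-L\phi,\phi)=-2\sum_xr(x,t)\,(L\phi)(x)^2\le0.
\]
So \eqref{prod} fixes constants and is a contraction modulo constants, and the scheme is stable.
\end{remark}

Time dependence is needed as well, even if all positive definite matrices are allowed.

\begin{proposition}\label{auto}
For $d=2$, there is a pointwise scheme on the cone of all positive definite matrices such that every
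stencil is dissipative, no stencil is monotone, and no matrix $A_a$ has an eigenvalue with positive
real part.
\end{proposition}
\begin{proof}
Let $\Delta$ be the five-point Laplacian, let $\varepsilon=1/10$, and put
$\lambda=\lambda_{\min}(a)/2$. The positive definite matrix $a/\lambda-I$ has a symmetric, monotone,
consistent stencil $Q_0$ \cite{MW}. By dilating its offsets, we may assume that its off-center weights
sum to at most $1$. Define
\[
Q=\lambda(\Delta+Q_0),\qquad L[a]=Q\,(I-\varepsilon\Delta).
\]
This stencil is consistent and dissipative. If $v$ is an offset of $Q$ with maximal first coordinate,
then $L[a]$ has a negative weight at $v+(1,0)$.

Let $A_a\phi=\mu\phi$ with $\phi\ne0$. Put $E(y)=\sum_{|y'-y|=1}|\phi(y')-\phi(y)|^2$, and let $x$ be a
maximum point of $V=(I-\varepsilon\Delta)|\phi|^2+2\varepsilon E$. Set $z=\phi-\phi(x)$ and
$Z=(I-\varepsilon\Delta)|z|^2+2\varepsilon E$. Since $\Delta|z|^2\le2E+4|z|^2$, we have
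$Z\ge(1-4\varepsilon)|z|^2$. Also $Z(x)=\varepsilon E(x)$. With $Q$ and $\lambda$ belonging to $a(x)$, it
follows that $QZ(x)\ge\lambda(1-9\varepsilon)E(x)$ and $QV(x)\le0$. The identity
$2\Re(\overline{\phi(x)}\phi)=|\phi|^2+|\phi(x)|^2-|z|^2$ then gives
\[
2\Re(\mu)\,|\phi(x)|^2=QV(x)-QZ(x)\le-\frac\lambda{10}E(x).
\]
If $\Re(\mu)>0$, then $\phi(x)=0$ and $E(x)=0$, so that $\max V=V(x)=0$. This is impossible, because
$\sum V\ge\sum|\phi|^2>0$ over a period.
\end{proof}

\begin{remark}[Size of the coefficients]
The matrices in $K$ may be arbitrarily close to multiples of the identity. However, the scalar factors
in Theorem~\ref{main} vary over a range that depends on the scheme, and our proof gives no practical
bound for it. There is thus no conflict with stability under a parabolic Cordes condition \cite{SS},
which restricts that range.
\end{remark}

\section{Applications to the C-N scheme and option pricing}\label{s5}

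\subsection{Growth of the C-N solution}

The unstable coefficients found so far change with the mesh. For $d=2$, they are confined to a finite
patch, and this lets us build a single equation that is unstable on all fine dyadic meshes.

Consider a non-monotone pointwise scheme in the plane that satisfies Assumption~\ref{ass}. Let the
product in Theorem~\ref{plane} consist of relaxations at $x_i$ with $L[a_{j_i}]$ for times $t_i$, where
$i=1,\dots,M$. Choose a smooth $\vartheta\ge0$ supported in $\{|y|<1/2\}$ with $\vartheta(0)=1$, and smooth
$r_i\ge0$ supported in $(i-1,i)$ with integral $t_i$. Put
\[
b(y,s)=r_i(s)\,\vartheta(y-x_i)\,a_{j_i},\qquad\bar a(s)=a_{j_i}\qquad(i-1\le s<i),
\]
and extend both functions $M$-periodically in $s$. Let $A(s)$ be the spatial matrix of $b(\cdot,s)$, with
mesh size $1$, on a finite set of nodes $G\supset B_{n+W}$. The period map $\Phi$ of $\dot\phi=A(s)\phi$
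agrees on $X$ with the product above. Choose a nonzero $\phi_*\in X$ in the real spectral subspace of
$\Phi$ that belongs to the eigenvalues of modulus greater than $1$.

\begin{lemma}\label{robust}
There are $\varepsilon_0,c>0$, independent of $G$, with the following property. Suppose that
$\|A'(s)-A(s)\|_\infty\le\varepsilon_0$ for all $s$. Apply the C-N scheme with step $\sigma\le\varepsilon_0$ to
$\dot\phi=A'(s)\phi$, starting from $\phi_*$ at a time in $[0,\sigma]$. Then the iterates satisfy
$\|\phi^l\|_\infty\ge c\,e^{cl\sigma}$.
\end{lemma}
\begin{proof}
The map $\Phi$ is the direct sum of a fixed matrix on $B_{n+W}$ and an identity matrix. Split
$\phi=\phi^++\phi^-$ according to the eigenvalues of modulus $>1$ and $\le1$. There are norms on the two
subspaces and numbers $\mu_1>\mu_2>1$ with
\[
|\Phi\phi^+|\ge\mu_1|\phi^+|,\qquad|\Phi\phi^-|\le\mu_2|\phi^-|,
\]
such that $\max(|\phi^+|,|\phi^-|)$ is equivalent to $\|\phi\|_\infty$, all uniformly in $G$. In this norm, any
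matrix within $(\mu_1-\mu_2)/2$ of $\Phi$ preserves the cone $|\phi^-|\le|\phi^+|$. On that cone, it multiplies
$|\phi^+|$ by at least $(\mu_1+\mu_2)/2$.

Divide the C-N steps into consecutive groups that cover one period each, up to one step at either end. Since
$A(s)$ is smooth, the product over each group is $\Phi+\mathcal O(\varepsilon_0)$, uniformly in $G$. The product
over an incomplete last group has a uniformly bounded inverse. As $\phi_*$ lies in the cone, the claim follows
for small $\varepsilon_0$.
\end{proof}

\begin{theorem}\label{cnthm}
Let $\Omega\subset\R^2$ be a bounded domain, and consider a non-monotone pointwise scheme satisfying
Assumption~\ref{ass} on the meshes $h=h_k=2^{-k}$.
\begin{enumerate}
\item[(i)] There are $c>0$ and a bounded, measurable, uniformly positive definite coefficient $a$ with values in
$K$ such that
\[
\|\mathcal M^{-1}\|_\infty\ge e^{c/h}\qquad\text{for all large $k$ and all }\tau\le ch^2.
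\]
\item[(ii)] For each $0<\theta<1$, there are $c>0$, a coefficient
$a\in C^{1,\theta}(\overline\Omega\times[0,T])$ with values in $K\cup\{0\}$, and $u_0\in C_c^\infty(\Omega)$ with
the following property. If $\tau=\mathcal O(h)$, then every solution of \eqref{cn} with initial data $u_0$
satisfies
\[
\|u^{N_t}\|_\infty\ge\exp(c\,h^{\theta-1})\qquad\text{for all large }k.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a point $y_*\in\Omega$ with dyadic coordinates.

(i) For $k\ge1$ and $Th_k\le t<2Th_k$, put
\[
a(y,t)=b\Big(\frac{y-y_*}{h_k},s\Big)+\varepsilon\,\bar a(s),\qquad s=\frac{t-Th_k}{h_k^2}.
\]
On the mesh $h_k$ and during this time interval, $h_k^2$ times the spatial matrix differs from $A(s)$ by
$\mathcal O(\varepsilon)$. In the variable $s$, the step is $\sigma=\tau/h_k^2$ and the interval has length $T/h_k$.
If $\varepsilon$ and $\sigma$ are small, Lemma~\ref{robust} gives a product $J_l\cdots J_{j+1}$ of norm at least
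$e^{c/h_k}$. The matrices $I-\frac\tau2A_j$ are invertible and uniformly bounded, so the claim follows from
\eqref{blocks} after decreasing $c$.

(ii) Let $n'=n+W+1$ and $y_k=y_*+(4n'h_k,0)$. The squares $y_k+h_k[-n',n']^2$ are disjoint, and they lie in $\Omega$
for $k\ge k_0$, say. Define
\begin{align*}
a(y,t)&=\sum_{k\ge k_0}h_k^{1+\theta}\,b\Big(\frac{y-y_k}{h_k},\,h_k^{\theta-1}t\Big),\\
u_0(y)&=\sum_{k\ge k_0}2^{-k^2}\sum_{x\in B_n}\phi_*(x)\,\vartheta\Big(\frac{y-y_k}{h_k}-x\Big).
\end{align*}
The $k$-th term of $a$ has first derivatives $\mathcal O(h_k^\theta)$ and second derivatives
$\mathcal O(h_k^{\theta-1})$. The supports are disjoint, so $a\in C^{1,\theta}$. The factors $2^{-k^2}$ make $u_0$
smooth.

On the mesh $h_k$, the rows belonging to $y_k+h_kB_{n+W}$ involve no other nodes. They form the C-N scheme for
$\dot\phi=A(s)\phi$, with initial value $2^{-k^2}\phi_*$ and step $\sigma=\tau h_k^{\theta-1}\to0$. Lemma~\ref{robust}
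gives
\[
\|u^{N_t}\|_\infty\ge c\,2^{-k^2}\exp(cTh_k^{\theta-1}).
\]
Since $k^2=o(h_k^{\theta-1})$, the claim follows.
\end{proof}

\begin{remark}
Part (i) should be compared with the bound $\|\mathcal M^{-1}\|_\infty\le N_t$ of Lemma~\ref{mono}. For any invertible
preconditioner $\mathcal P$, we have $\mathcal M^{-1}=(\mathcal P^{-1}\mathcal M)^{-1}\mathcal P^{-1}$, so one of these two
factors is exponentially large. Part (i) persists when bounded drift and discount terms are added with fixed difference
formulas, because they change the rescaled matrix only by $\mathcal O(h)$.
\end{remark}

\subsection{Two-factor pricing models}

Fix a correlation $\rho$ with $0<|\rho|<1$, and consider
\begin{equation}\label{cov}
a=\frac12\begin{bmatrix}\sigma_1^2&\rho\sigma_1\sigma_2\\ \rho\sigma_1\sigma_2&\sigma_2^2\end{bmatrix},
\qquad\sigma_1,\sigma_2>0,
\end{equation}
where both volatilities may depend on both factors and on time. Write $D_v\phi(x)=\phi(x+v)-2\phi(x)+\phi(x-v)$. The central
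nine-point scheme and the seven-point scheme are
\begin{align*}
L_9[a]&=a_{11}D_{(1,0)}+a_{22}D_{(0,1)}+\tfrac12a_{12}\big(D_{(1,1)}-D_{(1,-1)}\big),\\
L_7[a]&=(a_{11}-|a_{12}|)D_{(1,0)}+(a_{22}-|a_{12}|)D_{(0,1)}+|a_{12}|D_{(1,\operatorname{sign}\rho)}.
\end{align*}
With $s_i=\sin(\xi_i/2)$, both symbols have the form $-4(a_{11}s_1^2+2\kappa(\xi)a_{12}s_1s_2+a_{22}s_2^2)$, where
$|\kappa(\xi)|\le1$. Both schemes are therefore dissipative, and Theorem~\ref{main} gives the following result.

\begin{corollary}
Let $K$ consist of the matrices \eqref{cov} whose ratio $\sigma_1/\sigma_2$ lies in a given set $\Lambda\subset(0,\infty)$ with
at least two elements. Then $L_9$ is not stable on $K$, and $L_7$ is stable on $K$ if and only if
$\Lambda\subset[\,|\rho|,1/|\rho|\,]$.
\end{corollary}

For the nine-point scheme, time dependence is not even needed once the ratio is unrestricted. For a constant spatial matrix $A$,
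the preconditioner $\mathcal P_\alpha$ of \cite{ZLGO} arises from $\mathcal M$ by inserting $-\alpha(I+\frac\tau2A)$ as the top
right block.

\begin{proposition}
Let $0<|\rho|<1$, $0<\alpha<1$, $\tau>0$ and $N_t\ge2$. On the periodic $3\times3$ grid, there are positive time-independent
volatilities for which the nine-point matrix $A$ has a positive eigenvalue and $\mathcal P_\alpha$ is singular.
\end{proposition}
\begin{proof}
By reflection, we may assume that $\rho>0$. Define a positive periodic function by
\[
\phi(0,0)=4,\quad\phi(\pm1,0)=\phi(0,\pm1)=4-\frac\rho8,\quad\phi(\pm(1,1))=2,\quad\phi(\pm(1,-1))=1.
\]
At the origin, $\sigma_1=\sigma_2=\sqrt2$ gives $L_9[a]\phi=\rho/2$. At each other node, $D_{(1,0)}\phi$ or $D_{(0,1)}\phi$ is
positive, so a large or a small ratio $\sigma_1/\sigma_2$ gives $L_9[a]\phi>0$. By rescaling both volatilities at each node, we
obtain $A\phi=\lambda\phi$ for any prescribed $\lambda>0$. Choose $\lambda\in(0,2/\tau)$ such that
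$\mu=(1+\tau\lambda/2)/(1-\tau\lambda/2)$ satisfies $\alpha\mu^{N_t}=1$. Then $(\mu\phi,\mu^2\phi,\dots,\mu^{N_t}\phi)$ is a null
vector of $\mathcal P_\alpha$.
\end{proof}

These results do not say that the particular Heston or SABR matrices used in \cite{ZLGO} are unstable. They show that the
stability of such matrices cannot follow from ellipticity and consistency alone. A proof has to use further properties of the
coefficients, as in \cite{HV}.

\section{Concluding remarks}\label{s6}

We have shown that a pointwise scheme with one dissipative stencil is stable for all space- and time-dependent coefficients if and
only if it is monotone, as soon as the diffusion matrix ranges over more than one ray. In this class, no choice of norm can give a
stability theorem for general coefficients that goes beyond monotone schemes. In two dimensions, the instability reaches the C-N
method and its AaO system for fixed coefficients.

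Several cases remain open. We do not know whether the dissipativity assumption can be removed. Our definition of a scheme excludes
unstructured meshes, stencils that change with $h$, rows that use coefficient values at several nodes, and stabilizing terms whose
size is set by global bounds on the coefficients. It would also be useful to determine how much the coefficients must vary before a
given non-monotone scheme becomes unstable.

\end{document}
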